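\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\N}[1]{\mathsf{#1}}
\newcommand{\qed}{\hfill$\square$}
\title{Exact computation with imprecise spiking neurons,\\ and what it costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spiking neural networks (SNNs) are often intended for analog circuits, whose components never have quite the intended values. Known exact mappings from ReLU networks to real-valued spike times need exact components. We remove this requirement and determine the cost of doing so. For any $K\ge1$, we map a ReLU network of width $n$ and depth $L$ with $B$-bit weights to a network of non-leaky integrate-and-fire neurons, timed by fixed reference spikes. Its output is exact on every real input, even if every threshold, weight, delay and pulse duration is multiplied by its own unknown factor between $1$ and $K$. No calibration or retraining is needed. The network uses $O(K^5Ln^2B/\log n)$ spikes. For fixed $K>1$, and $L,B$ polynomial in $n$, this is optimal up to a constant factor. The lower bound holds for recurrent networks of any size and for arbitrarily small mismatch. It also shows that a typical layer with many active units can be computed exactly with $O(n)$ spikes only if nearly quadratically many synapses are calibrated. Without calibration, a single-spike network cannot even encode the sum of two inputs in one spike time.
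\end{abstract}

\section{Introduction}

An analog integrate-and-fire neuron can evaluate a weighted sum of thousands of inputs and report the result by the timing of one spike. This is a main reason for the interest in time-to-first-spike (TTFS) coding \cite{Maass97,Rueckauer18,Goltz21}. Stanojevic et al.\ \cite{Stanojevic23} showed that such neurons reproduce a deep ReLU network exactly, with at most one spike per ReLU. Later work has addressed training and sparsity \cite{Stanojevic24} and the expressive power of the model \cite{Singh23}.

These exact mappings impose equations on the parameters of the neurons, and manufactured circuits do not satisfy them. Synaptic amplitudes on an uncalibrated chip have been reported to differ by up to a factor of four \cite{Weis20}. In the sensitivity tests of \cite{Stanojevic23}, a neuron-specific error of $0.1\%$ in the slope parameter already caused a severe loss of accuracy.

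There are two common responses. One is to calibrate or train each chip \cite{Goltz21,Weis20,Binas16}, which reduces the error and has to be repeated for every device. The other is to use neurons as logic gates and compute in binary \cite{Tang26}. This tolerates imprecise neurons, but the inputs must be digitized and the number of spikes grows with the precision of the activations.

We would like to know (i) whether exact computation on real-valued spike times is possible when no parameter of any neuron or synapse is known precisely, and (ii) if so, how much of the spike economy of TTFS coding survives. The first question is delicate because a spike time normally depends on ratios of weights, and the kink of a ReLU on differences of delays. The second calls for a lower bound against every network, including very large ones in which almost all neurons stay silent.

In this paper we answer both questions for non-leaky neurons. Exact computation is possible under any bounded amount of mismatch. Its cost is of the order of one spike for every $\log n$ bits of weight data, and in the worst case no network does better. To our knowledge, neither statement was known. All logarithms are binary.

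\section{Results}

We first state the mapping and the lower bound, and then sketch their proofs. We next describe a cheaper mapping for partly calibrated hardware and examine the assumptions. Complete proofs are in Methods.

\subsection{Main Theoretical Results}

{\bf Definition: ReLU network.} {\em A ReLU network of depth $L$ and width $n\ge2$ is a composition $f$ of $L$ maps $x\mapsto[Wx+b]_+$ between spaces of dimension at most $n$. Input coordinates are real numbers in $[0,1]$. The network has $B$-bit weights if all entries of its matrices and biases lie in
\[
\mathcal V_B=\{2^{-\beta}m:\ m\in\mathbb Z,\ |m|<2^B\}
\]
for a fixed integer $0\le\beta\le B$. We write $X_0\ge1$ for any upper bound on its activations.}

Convolutions are special weight matrices, max pooling follows from $\max(a,b)=a+[b-a]_+$, and a signed output is the difference of two rectified ones.

{\bf Definition: Spiking network.} {\em An SNN is a finite directed graph, with cycles and parallel synapses allowed. Input neurons fire at finitely many prescribed positive times. Those whose times do not depend on the data are called reference neurons. Every other neuron has a threshold $\vartheta>0$ and a potential $V$, initially $0$. A spike emitted at time $s$ arrives through synapse $e$ at time $s+d_e$, where $d_e>0$. On arrival,
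\begin{itemize}
\item a jump synapse adds its weight $J_e$ to $V$;
\item a current synapse starts a current pulse of height $J_e$ and duration $\Delta_e\in(0,\infty]$;
\item a reset synapse sets $V$ to $0$.
\end{itemize}
Weights may have either sign. Between events,
\begin{equation}\label{eq:dyn}
\frac{dV}{dt}=\sum_{e}J_e\,|S_e(t)|,\qquad S_e(t)=\{s:\ s+d_e<t\le s+d_e+\Delta_e\},
\end{equation}
where $e$ runs over the incoming current synapses and $s$ over the spikes sent through $e$. When $V\ge\vartheta$, the neuron fires and $V$ is set to $0$. Neither firing nor a reset affects the currents. At simultaneous events, jumps come first, then the threshold test, then resets.

A neuron is either repetitive or one-shot. A repetitive neuron is always on. A one-shot neuron is initially off, is switched on by a reset, and is switched off by its own spike. While it is off, $V=0$.}

The TTFS neurons of \cite{Stanojevic23}, in their constant-threshold form, are one-shot neurons with $\Delta_e=\infty$. Their slope parameter is the weight of a current synapse from a reference neuron, and their forced spikes come from jump synapses.

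{\bf Definition: Mismatch.} {\em A $K$-copy of an SNN is obtained by multiplying each threshold, weight, delay and duration by its own factor in $[1,K]$. The original parameters are called design values.}

A symmetric tolerance of $\pm\delta$ corresponds to $K=(1+\delta)/(1-\delta)$. The factors may be chosen by an adversary.

\medskip
{\bf Theorem 1: Exact mapping under arbitrary mismatch.} {\em Let $f$ be a ReLU network of depth $L$ and width $n$ with $B$-bit weights, and let $K\ge1$. Put $P=80K^5$ and $X=2(n+1)X_0$. There is an SNN, with a fixed schedule of reference spikes, that has the following property. If input neuron $j$ fires at times $P$ and $2P-x_j/X$, then in every $K$-copy, output neuron $i$ fires exactly twice, and the interval between its spikes is
\[
P-f_i(x)/X .
\]
The SNN has $O(Ln^2B/\log n)$ neurons and synapses. It uses $O(K^5Ln^2B/\log n)$ spikes and synaptic transmissions, and finishes in time $O(PL(B+\log n))$. The implied constants are absolute.}

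{\bf Remarks.} (i) The tolerance does not shrink with width, depth or precision. (ii) The wiring does not depend on $K$. (iii) The reference spikes are exactly timed, as are the layer boundaries $t^{(n)}_{\min},t^{(n)}_{\max}$ in \cite{Stanojevic23}. They consist of two constant inputs and seven spikes per processing stage, shared by the whole stage. (iv) For fixed $K$ and $B=O(\log n)$, the numbers of synapses and transmissions are $O(Ln^2)$, as for a dense TTFS network. The numbers of neurons and spikes are much larger.

We now show that the additional spikes are necessary. The lower bound allows a wider class of codes and needs much less mismatch.

{\bf Definition: Timing code, cost and calibration.} {\em In a timing code, each input spike occurs at a time of the form $\mathrm{const}$ or $\mathrm{const}-x_j/X$. Each output is decoded as $\mathrm{const}-Yt$ or $\mathrm{const}-Y(t-t')$, where $t,t'$ are the times of designated spikes, such as the second spike of a given neuron. The scales $X,Y>0$ are arbitrary. The cost of a run is the number of spikes of all neurons, up to and including the time of the last designated spike.

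An SNN with $c$ calibrated synapses has $c$ current synapses whose weights are fixed at arbitrary real values. The weights of the other current synapses form a variable vector $\xi$. All remaining parameters are fixed at arbitrary values.}

Both the TTFS code and the code of Theorem 1 are timing codes. ``Almost every'' refers to Lebesgue measure on the pairs $(x,\xi)$. The next theorem therefore applies to any distribution of mismatch that has a density, however narrow it is.

\medskip
{\bf Theorem 2: The cost of mismatch.} {\em There is an absolute constant $C$ for which the following hold.

(a) All but a fraction $2^{-n}$ of the matrices $W\in\mathcal V_B^{n\times n}$ have this property. Take any bias $b$, any timing code and any SNN with $c$ calibrated synapses. For almost every $(x,\xi)$ at which the output equals $[Wx+b]_+$, the cost $k$ and the number $a$ of active ReLUs satisfy
\begin{equation}\label{eq:trade}
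(an-c-1)\,B\ \le\ C\,(k+c+n)\log(k+c+n).
\end{equation}

(b) For all $n\ge4$, $L\ge1$ and $B\ge2$, there is a ReLU network $f$ of width $n$ and depth $L$ with $B$-bit integer weights that has this property. Take any timing code and any SNN without calibrated synapses. For almost every $(x,\xi)$ at which the output equals $f(x)$, the cost $k$ satisfies
\[
\bigl(\lfloor n/2\rfloor^2-1\bigr)L(B-1)\ \le\ C\,(k+n)\log(k+n).
\]}

{\bf Remarks.} (i) There is no restriction on the size, connectivity or latency of the SNN. (ii) Suppose that a constant fraction of the ReLUs is active and that $B$ is polynomial in $n$. Then Eq.~(\ref{eq:trade}) forces either $k=\Omega(n^2B/\log n)$ or $c=\Omega(n^2B/(B+\log n))$. For $B\ge\log n$, an exact mapping with $O(n)$ spikes thus needs $\Omega(n^2)$ calibrated synapses. In this sense the mapping of \cite{Stanojevic23} uses calibration optimally.

\medskip
{\bf Corollary.} {\em (a) Fix $K>1$, and let $L\ge1$ and $B\ge2$ be bounded by a fixed polynomial in $n$. As $n\to\infty$, the worst-case number of spikes needed to compute a ReLU network exactly in every $K$-copy is
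\[
\Theta\!\left(Ln^2B/\log n\right).
\]
(b) Fix $K>1$. A continuous piecewise linear function on a unit cube is computed exactly by all $K$-copies of some SNN, in a timing code with rational constants and scales, if and only if its affine pieces have rational coefficients.}

\subsection{Proof Sketch of Main Theoretical Results}

{\bf Phase 1: Preprocessing.} We rewrite the ReLU network as a layered circuit with a single kind of gate,
\begin{equation}\label{eq:gate}
(v_1,v_2,v_3,v_4)\longmapsto[3p-q]_+,\qquad p=\frac{v_1+v_2}{2},\quad q=\frac{v_3+v_4}{2}.
\end{equation}
The trained weights now appear only in the wiring. Sharing partial sums, by Lupanov's method \cite{Lupanov56}, saves a factor $\log n$ in the number of gates.

{\bf Phase 2: Conversion.} Eight neurons implement one gate. Four ideas remove the dependence on their parameters.

(i) {\em Two spikes on one line.} A value is an interval between two spikes of the same neuron. Any fixed delay preserves it.

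(ii) {\em One current synapse per neuron.} Signals are merged before they are integrated, so they all pass through the same synapse. No ratio of two weights ever occurs.

(iii) {\em Storage in a phase.} The time $\tau=\vartheta/J$ needed to reach threshold is known only up to a factor $K^2$. We therefore let one neuron fire repeatedly and use its potential as a phase modulo $\tau$. A reset during a current pulse leaves a phase that depends on the time between the onset and the reset.

(iv) {\em Feedback of the error.} That phase also contains unknown delays and durations. We run the neuron on the first spikes of its inputs, read out the phase as a spike, and feed that spike back during a second run on the second spikes. All unknown terms cancel except the delay around the feedback loop. This last term cancels when the result travels around the same loop. The result can then be compared with a reference spike at exactly zero offset, which gives the ReLU.

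{\bf Lower bound.} Once the order of events is fixed, the $k$ spike times solve a triangular linear system. An exact output gives a polynomial identity in the uncalibrated weights. The identity remains valid at weights far outside the operating range, so we may set all but $k$ of them to zero, keeping the system nonsingular. What remains can be described by $O(k\log k)$ bits, although the firing neurons may have had $k^2$ or more synapses between them. Without calibrated synapses, these bits determine the computed matrix up to a scalar.

\subsection{A mapping with calibrated weight ratios}

Theorem 2 locates the cost of mismatch in the current weights. If their ratios are accurate, all the other mismatch is cheap to remove.

{\bf Proposition 1.} {\em Consider only those $K$-copies in which the current weights onto any one neuron share a common factor. Then the mapping of Theorem 1 can be modified to allow arbitrary real weights and to use $O(K^5\log(2+\omega))$ spikes per ReLU, in addition to the data spikes. Here $\omega$ bounds the sum of the absolute values of the weights and bias of each unit.}

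\subsection{Sensitivity to the assumptions}

Our construction uses several spikes per neuron, and it uses neurons that hold their potential in the absence of input. Neither feature can simply be dropped.

{\bf Proposition 2.} {\em Consider an SNN without calibrated synapses in which either
\begin{itemize}
\item[(i)] only reference neurons fire more than once, or
\item[(ii)] a constant background current is added to Eq.~(\ref{eq:dyn}) for every neuron, and these currents are further coordinates of $\xi$.
\end{itemize}
If an output equals a fixed affine function of $x$ on a non-null set of pairs $(x,\xi)$, then this function depends on at most two coordinates. If the output is read from a single spike, it depends on at most one.}

Noise that varies from spike to spike is not cancelled. However, mismatch does not amplify it.

{\bf Proposition 3.} {\em In one gate, let the delay of each individual transmission deviate from the delay of its synapse by at most $\sigma\le1/50$, while staying in the range allowed for a $K$-copy. On the valid inputs specified in Lemma 3, the output interval is then in error by at most $44\sigma$, whatever the value of $K$.}

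\section{Discussion}

Three obstacles stand between an exact mapping and uncalibrated hardware.

(i) Unknown weights change the gain of a neuron. We avoid them by reusing one synapse, at the price of carrying out additions separately. Theorem 2 shows that this price cannot be reduced in order of magnitude.

(ii) Unknown delays move the kink of the ReLU, and their effects accumulate with depth. The feedback loop cancels them within each gate.

(iii) Large mismatch makes it uncertain when, and how often, a neuron fires. Working modulo its firing period makes this irrelevant.

Several ingredients have precedents. Arithmetic on spike times goes back to Maass \cite{Maass96}, and time-domain averaging circuits appear in \cite{Ravinuthula04}. Lagorce and Benosman \cite{Lagorce15} compute with the two-spike interval code, using weights and delays that satisfy exact relations. Reusing a component to cancel its value \cite{Li84}, sampling an offset in order to subtract it \cite{Enz96}, and holding the phase of a gated oscillator \cite{Straayer09} are established circuit techniques. Theorem 1 combines such ideas so that all parameters cancel at once, for an arbitrary tolerance and a whole nonlinear network.

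The closest conceptual relative is the theory of Chen et al.\ \cite{Chen23}, in which chemical reactions compute rational piecewise linear functions independently of their rates. Part (b) of the Corollary is an analogue for spikes. Dold and Petersen \cite{Dold26} show that single-spike and multi-spike neurons are equivalent for approximation when parameters can be chosen freely. Theorem 1 and Proposition 2 separate the two for exact computation under mismatch.

The results have limits, which suggest further work.

(i) We assume that the form of the dynamics is exact: there is no leak, pulses are rectangular and add linearly, and resets are instantaneous. The best approximation rate under unknown leak remains open.

(ii) The factor $K^5$ and the long period $P$ make the construction costly for large mismatch. We have not optimized them, and we report no simulations or measurements.

(iii) The lower bound counts spikes in exact computation. It does not exclude cheaper approximate classification, and it is not a bound on energy for any particular circuit.

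In summary, non-leaky spiking networks can compute exactly without precise components. Doing so with about one spike per neuron does require precise synapses, and Eq.~(\ref{eq:trade}) says how many.

\section{Methods}

\subsection{Preprocessing}

A layered circuit consists of stages of gates (\ref{eq:gate}), each of which reads only values from the preceding stage. The first stage holds the inputs and the constants $0$ and $1$.

{\bf Lemma 1.} {\em The network $f$ is computed by a layered circuit with $O(Ln^2B/\log n)$ gates and $O(L(B+\log n))$ stages, all of whose values lie in $[0,X]$.}

{\em Proof.} For $a,b\ge0$, the gate gives
\[
(a,b,a,b)\mapsto a+b,\qquad (a,0,a,a)\mapsto a/2,\qquad (a,0,a,b)\mapsto[a-b/2]_+ .
\]
Copying and doubling are special sums. We copy the two constants through all stages.

Consider one ReLU layer, and treat its bias as a weight on the constant $1$. There are at most $n+1$ inputs $x_j$. Write the weights as $2^{-\beta}(m^+_{ij}-m^-_{ij})$ with integers $0\le m^\pm_{ij}<2^B$. For $0\le l<B$, let $\Sigma^\pm_{il}$ be the sum of those $x_j$ for which bit $l$ of $m^\pm_{ij}$ is one.

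Split the inputs into $O(n/\log n)$ groups of size at most $\gamma=\lceil\log n\rceil$. Compute all subset sums within each group, introducing one input per stage. Including copies, this takes at most $2^{\gamma+1}+\gamma^2=O(n)$ gates per group. Copy the resulting table through $2B$ further stages.

Each $\Sigma^\pm_{il}$ is a sum of one table entry per group. Compute it by a complete binary tree, padded with zeros, with $O(n/\log n)$ gates. Start the trees for bit $l$ exactly $2l$ stages after those for bit $0$. Beginning with $y_i^\pm=0$, perform
\[
y_i^\pm\leftarrow(y_i^\pm+\Sigma_{il}^\pm)/2,\qquad l=0,\dots,B-1,
\]
using two stages per step. This ends with $y_i^\pm=2^{-B}\sum_jm^\pm_{ij}x_j$.

Now halve $y_i^+$ while copying $y_i^-$, and apply the third operation to obtain $[y_i^+-y_i^-]_+/2$. Doubling $B-\beta+1$ times gives the activation of unit $i$.

The table and the at most $2nB$ trees dominate the gate count, which is $O(n^2B/\log n)$. There are $O(B+\log n)$ stages. Before the doublings, every value is at most $2(n+1)X_0$. During the doublings, every value is at most $X_0$. \qed

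The gate is positively homogeneous. Dividing the inputs and constants by $X$ therefore divides every value by $X$. From now on all values lie in $[0,1]$.

\subsection{Conversion to SNN}

A neuron {\em carries the value $v\in[0,1]$ at stage $\nu\ge1$} if it fires exactly twice, at times
\begin{equation}\label{eq:code}
\nu P+o\qquad\text{and}\qquad(\nu+1)P+o-v,
\end{equation}
for some offset $o\in[0,2]$. The inputs and the two constants are carried at stage $1$ with offset $0$. For each stage we supply two reference neurons, with firing times
\begin{align*}
\N Z_\nu:&\quad \nu P-6,\quad(\nu+1)P-6,\\
\N C_\nu:&\quad \nu P,\quad\nu P+10,\quad(\nu+1)P,\quad(\nu+2)P-10,\quad(\nu+2)P .
\end{align*}
We call the spikes of $\N C_\nu$ {\em ticks}.

Table~\ref{tab:gate} specifies a gate that reads stage $\nu$. A {\em trigger} is a jump synapse with design weight $K$. Triggers go only to neurons with design threshold $1$, so in every $K$-copy a trigger fires its target whenever the target is on. Current synapses have design weight $1/K$, and hence actual weight in $[1/K,1]$. Unlisted delays have design value $1/K$, and hence actual value in $(0,1]$.

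\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Neuron & Type & Threshold & Incoming synapses\\
\midrule
$\N R$ & repetitive & $1$ & trigger from first operand; trigger from second operand (delay $5$)\\
$\N H$ & one-shot & $8K$ & current from $\N R$ (duration $8K^3$); reset from $\N Z_\nu$\\
\midrule
$\N M$ & repetitive & $1$ & triggers from $\N C_\nu$ and $\N F$; trigger from $\N H_q$ (delay $13K^2$)\\
$\N A$ & repetitive & $12$ & current from $\N M$ (duration $38K^4$); reset from $\N H_p$ (delay $26K^3$)\\
$\N F$ & one-shot & $1$ & trigger from $\N A$; reset from $\N Z_{\nu+1}$\\
$\N O$ & one-shot & $1$ & trigger from $\N M$; reset from $\N Z_{\nu+1}$\\
\bottomrule
\end{tabular}
\caption{Design values of a gate. The first two rows occur twice: $\N R_p,\N H_p$ have operands $v_1,v_2$, and $\N R_q,\N H_q$ have operands $v_3,v_4$. The output neuron is $\N O$.}
\label{tab:gate}
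\end{table}

Fix an arbitrary $K$-copy. The gate works in three {\em frames}, in which we measure time from $\nu P$, $(\nu+1)P$ and $(\nu+2)P$ respectively. By Eq.~(\ref{eq:code}), each operand fires once in each of the first two frames, at a time in $[-1,2]$.

{\bf Lemma 2.} {\em If the operands of $\N R$ carry $a$ and $b$, then $\N H$ fires once in each of the first two frames, at a time in $(4,12K^3)$. Its time in the second frame is its time in the first frame minus $(a+b)/2$.}

{\em Proof.} In either frame, the operand spikes reach $\N R$ in $(-1,3]$ and $[4,2+5K]$. Thus $\N R$ fires twice. The resulting pulses in $\N H$ have onsets $u_1,u_2$ with
\[
-1<u_1\le4<u_2\le8K,\qquad u_2-u_1<3+5K\le8K .
\]
Both pulses end by $16K^4<P-6$. Hence $\N H$ is switched on, at a time in $(-6,-5]$, with no current flowing.

The ratio $\tau_{\N H}=\vartheta/J$ lies in $[8K,8K^3]$. Put $t=(u_1+u_2+\tau_{\N H})/2$. Since $u_2-u_1<\tau_{\N H}$, we have $u_2<t<u_1+\tau_{\N H}$. The pulse duration is at least $8K^3\ge\tau_{\N H}$, so both pulses are active at $t$, and
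\[
V(t)=J\bigl((t-u_1)+(t-u_2)\bigr)=\vartheta .
\]
The potential is increasing on $[u_1,t]$, so $\N H$ fires at $t$. Moreover $4<t<4+8K^3\le12K^3$. In the second frame the two onsets are earlier by $a$ and $b$, which proves the last claim. \qed

{\bf Lemma 3.} {\em Suppose that the four operands carry values at stage $\nu$, and that $z=3p-q\le1$. Then $\N O$ carries $[z]_+$ at stage $\nu+1$. The gate emits at most $54K^5$ spikes.}

{\em Proof.} Note that $|z|\le1$. For neuron $\N A$, let $\tau=\vartheta/J$ and let $\Delta$ be the pulse duration. Let $\eta=d_{\N{CM}}+d_{\N{MA}}$ be the time from a tick to its pulse onset in $\N A$. Let $\ell=d_{\N{AF}}+d_{\N{FM}}+d_{\N{MA}}$ be the delay around the loop. Then
\[
12\le\tau\le12K^2,\qquad38K^4\le\Delta\le38K^5,\qquad0<\eta\le2,\qquad0<\ell\le3 .
\]
Define the phase of $\N A$ as $\varphi=V/J\in[0,\tau)$. Between resets, it advances modulo $\tau$ at a rate equal to the number of active pulses. The neuron fires whenever the phase wraps around.

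By Lemma 2, in each of the first two frames, $\N H_q$ causes one pulse onset in $\N A$ and $\N H_p$ causes one reset of $\N A$. These events occur respectively in
\begin{equation}\label{eq:windows}
(4+13K^2,\ 26K^3)\qquad\text{and}\qquad(26K^3,\ 38K^4).
\end{equation}
Call their times $g$ and $r$ in the first frame. In the second frame they are $g-q$ and $r-p$. A pulse with onset in $(0,26K^3)$ is active at the reset, and it ends before $64K^5<P-10$.

{\em First frame.} The neurons $\N F$ and $\N O$ are off. There are three pulses, with distinct onsets $\eta$, $\eta+10$ and $g$. A pulse with onset $u$ contributes $u+\Delta-r$ to the phase after the reset. The phase left at the end of the frame is therefore
\begin{equation}\label{eq:phi1}
\varphi_1\equiv3\Delta+2\eta+10+g-3r\pmod\tau .
\end{equation}

{\em Second frame.} Both $\N F$ and $\N O$ are switched on in $(-6,-5]$, after all earlier spikes of $\N A$ and $\N M$ have reached them. The tick fires $\N M$, and hence $\N O$, at time
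\[
o=d_{\N{CM}}+d_{\N{MO}}\in(0,2].
\]
The tick also starts a pulse at $\eta$. Under this pulse alone, $\N A$ first fires at $t=\eta+\tau-\varphi_1$. Since
\[
\eta<t<t+\ell\le5+12K^2\le4+13K^2<g-q,
\]
no other pulse intervenes. This spike passes through $\N F$ and $\N M$ and starts a pulse at $t+\ell$. It also switches $\N F$ off, so later spikes of $\N A$ in this frame have no effect.

There are again three pulses, with onsets $\eta$, $t+\ell$ and $g-q$, and all are active at the reset. By Eq.~(\ref{eq:phi1}), they leave the phase
\begin{align}
\varphi_2&\equiv3\Delta+\eta+(t+\ell)+(g-q)-3(r-p)\notag\\
&\equiv(3\Delta+2\eta+g-3r)-\varphi_1+\ell+z\notag\\
&\equiv\ell+z-10\pmod\tau .\label{eq:phi2}
\end{align}
Because $6\le10-\ell-z<11<\tau$, this congruence determines the phase:
\begin{equation}\label{eq:gap}
\tau-\varphi_2=10-\ell-z .
\end{equation}

{\em Third frame.} The tick at $-10$ reaches $\N O$ by time $-8$, while $\N O$ is off. Both $\N F$ and $\N O$ are then switched on in $(-6,-5]$. The same tick starts a pulse at $\eta-10$. The last tick fires $\N M$ at $d_{\N{CM}}$ and starts a pulse at $\eta$.

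If $\ell+z\ge0$, Eq.~(\ref{eq:gap}) shows that $\N A$ first fires at $\eta-\ell-z\in(-4,\eta]$. This spike passes through $\N F$ and fires $\N M$ at
\[
\eta-\ell-z+d_{\N{AF}}+d_{\N{FM}}=d_{\N{CM}}-z .
\]
If $\ell+z<0$, then $z<0$, and $\N A$ has not fired in this frame by time $\eta$. The last tick then reaches $\N M$ before the feedback does.

In both cases, the first spike of $\N M$ after the one caused by the tick at $-10$ occurs at $d_{\N{CM}}-[z]_+$. So $\N O$ fires at $o-[z]_+$ and is never switched on again. This is Eq.~(\ref{eq:code}) at stage $\nu+1$.

Finally, $\N M$ fires at most nine times. Hence $\N A$ fires at most $9\Delta/\tau<29K^5$ times. The seven neurons other than $\N A$ fire at most $25$ times in total. \qed

{\bf Proof of Theorem 1.} Replace each gate of the scaled circuit from Lemma 1 by the neurons of Table~\ref{tab:gate}. By Lemma 3 and induction on the stage, every gate carries its correct value. Each gate has eight neurons and seventeen incoming or internal synapses. Every neuron fires $O(K^5)$ times, and each stage adds time $P$. The stated bounds follow from Lemma 1. \qed

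\subsection{Lower bound}

Call a matrix $G\in\mathbb R^{n\times n}$ {\em $(k,c)$-realizable} if the following holds for some SNN with $c$ calibrated synapses, some timing code and some vector $b$: the set of pairs $(x,\xi)$ with cost at most $k$ and output $Gx+b$ is not null.

We use two standard counting bounds.
\begin{itemize}
\item A list of $h$ linear forms on $\mathbb R^v$ has at most $\sum_{i\le v}2^i\binom hi\le(2h+1)^v$ sign patterns. This is the bound on the number of faces of a hyperplane arrangement.
\item A list of $h$ polynomials of degree at most $k$ in $v$ variables has at most $\binom{hk+v}{v}\le(hk+1)^v$ zero patterns \cite{Ronyai01}. A zero pattern is the set of those polynomials that vanish at a given point.
\end{itemize}

{\bf Lemma 4.} {\em There is an absolute constant $C_0$ such that, for every finite set $\mathcal V\subset\mathbb R$ and $n\ge2$, at most
\[
N^{C_0N}\,|\mathcal V|^{c+1},\qquad N=k+c+n,
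\]
matrices in $\mathcal V^{n\times n}$ are $(k,c)$-realizable.}

{\em Proof.} Fix a realizable $G$ and a network that realizes it.

(i) {\em Fixing the order of events.} The history of a run lists the spikes that count towards its cost, with their neurons and, for input spikes, their entries in the code. It also records the order, including ties, of all spike times, arrivals and pulse ends that these spikes generate. There are finitely many histories of cost at most $k$. Hence one of them occurs, with output $Gx+b$, on a non-null set $E$. We work on $E$ and number the spikes chronologically.

(ii) {\em One equation per spike.} An input spike satisfies $t=\mathrm{const}$ or $t=\mathrm{const}-x_j/X$. A spike that coincides with the arrival of a jump at its neuron satisfies $t-s=\mathrm{const}$ for an earlier spike $s$.

Call every other spike a {\em crossing}. At a crossing $t$, the potential reaches $\vartheta$ continuously from below. Let $r<t$ be the last time at which that neuron fired or received a reset, or $r=0$ if there is none. In the former case $r=t_r+\mathrm{const}$ for an earlier spike $t_r$. Integrating Eq.~(\ref{eq:dyn}) from $r$ to $t$ gives
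\begin{equation}\label{eq:cross}
\sum_eJ_e\Bigl(\sum_{s\in S_e(t)}(t-s)-\sum_{s\in S_e(r)}(t_r-s)\Bigr)=\text{an affine function of }\xi .
\end{equation}
If $r=0$, the second inner sum is empty. The right-hand side collects the threshold, the jumps, the delays and the completed pulses, all of which are fixed by the network and the history. The coefficient of $t$ is
\begin{equation}\label{eq:diag}
\sum_eJ_e|S_e(t)| .
\end{equation}
This is the left derivative of a piecewise linear potential at its first passage through threshold, so it is positive on $E$.

Thus the vector $\mathbf t$ of spike times satisfies
\[
\Lambda(\xi)\,\mathbf t=\mathbf w(\xi)-Ux/X .
\]
Here $\Lambda$ is lower triangular of size at most $k$ and is invertible on $E$. Its entries are affine in the current weights, with integer coefficients. The vector $\mathbf w$ is affine in $\xi$, and each row of $U$ is zero or a unit vector. The decoded output is $\mathrm{const}-YD\mathbf t$, where each row of $D$ is a unit vector or a difference of two unit vectors.

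(iii) {\em A polynomial identity.} Equate the output to $Gx+b$ and multiply by $\det\Lambda(\xi)$. The result is a polynomial equation in $(x,\xi)$ that holds on a non-null set, and hence everywhere. Comparing the coefficients of $x$ gives
\begin{equation}\label{eq:id}
\det\Lambda(\xi)\;G=\rho\,D\operatorname{adj}\Lambda(\xi)\,U\quad\text{for all }\xi,\qquad\rho=Y/X .
\end{equation}
This holds even for weights at which the network would follow a different history.

(iv) {\em Removing synapses.} For each crossing $t$, retain one uncalibrated synapse $e$ with $S_e(t)\ne\emptyset$, if there is one. Also retain all calibrated synapses, with their weights unchanged. At most $k+c$ synapses are retained. Give the retained uncalibrated synapses a common weight $\zeta$, and give all other uncalibrated synapses weight $0$.

If no uncalibrated synapse is active at a crossing, its diagonal entry (\ref{eq:diag}) is unchanged and positive. Otherwise that entry is a nonconstant affine function of $\zeta$. Some $\zeta\in\{1,\dots,k+1\}$ therefore makes all diagonal entries nonzero. Equation~(\ref{eq:id}) now expresses $G$ through the retained synapses alone.

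(v) {\em Counting the remaining systems.} Relabel the firing neurons by numbers up to $k$, and discard synapses that do not join two such neurons. Apart from $\rho$ and the calibrated weights, the specialized $\Lambda$, $U$ and $D$ are determined by the following data.
\begin{itemize}
\item The number of spikes and, for each spike, its neuron, its type, and at most one further index: an input coordinate, the spike $s$ causing a jump, or $t_r$.
\item The two ends of each retained synapse, and whether it is calibrated.
\item The matrix $D$ and the integer $\zeta$.
\item The sets $S_e(t)$ and $S_e(r)$ for the retained synapses.
\end{itemize}
The first three items consist of $O(N)$ integers of size $O(N)$, so they have $N^{O(N)}$ possible values. Given these, the last item is determined by the signs of the forms
\[
u-s-d_e\qquad\text{and}\qquad u-s-d_e-\Delta_e ,
\]
where $u$ is one of the times $t$ or $r$, $s$ is a spike, and $e$ is retained. Infinite durations may be replaced by large finite ones. Regard all these times, delays and durations as independent variables. There are at most $4k^2(k+c)$ forms in at most $4k+2c$ variables, and hence $N^{O(N)}$ sign patterns. Altogether there are $N^{O(N)}$ choices of data, over all networks and codes.

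(vi) {\em Counting the matrices.} Fix the data. By Eq.~(\ref{eq:id}), $G_{ij}=\Phi_{ij}(\mu)/\Psi(\mu)$ with $\Psi(\mu)\ne0$. Here $\mu\in\mathbb R^{c+1}$ consists of $\rho$ and the calibrated weights, and $\Phi_{ij},\Psi$ are fixed polynomials of degree at most $k$. If $G$ has entries in $\mathcal V$, it is determined by the zero pattern at $\mu$ of the $n^2|\mathcal V|$ polynomials
\[
\Phi_{ij}-v\Psi,\qquad v\in\mathcal V .
\]
Each choice of data therefore yields at most $(n^2|\mathcal V|k+1)^{c+1}\le N^{O(N)}|\mathcal V|^{c+1}$ matrices. \qed

{\bf Proof of Theorem 2.} Put $C=C_0+4$.

(a) For a set $T$ of rows, let $W_T$ be $W$ with all other rows replaced by zero. Call $(T,k,c)$ forbidden if
\[
(|T|n-c-1)B>CN\log N,\qquad N=k+c+n .
\]
For uniformly random $W$, the matrix $W_T$ is uniform on a set of size $|\mathcal V_B|^{|T|n}$. Since $|\mathcal V_B|\ge2^B$, Lemma 4 shows that, for a forbidden triple, $W_T$ is $(k,c)$-realizable with probability at most
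\[
N^{C_0N}\,2^{-(|T|n-c-1)B}\le N^{-4N}.
\]
There are $2^n$ sets $T$, and at most $N$ pairs $(k,c)$ for each $N\ge n\ge2$. The probability that this happens for some forbidden triple is at most
\[
2^n\sum_{N\ge n}N^{1-4N}\le2^n\sum_{N\ge n}8^{-N}\le2^{-n}.
\]
Take any other $W$. On the inputs with active set $T$, the layer is affine with matrix $W_T$. The exact runs that violate Eq.~(\ref{eq:trade}) therefore form a countable union, over $T$ and $k$, of null sets.

(b) Let $h=\lfloor n/2\rfloor$ and $\mathcal V=\{0,\dots,2^{L(B-1)}-1\}$. Every $G\in\mathcal V^{h\times h}$ has an expansion
\[
G=\sum_{l=1}^L2^{(B-1)(L-l)}G_l,
\]
where the entries of $G_l$ are integers in $[0,2^{B-1})$. Starting from $y=0$, the $L$ layers $(x,y)\mapsto(x,2^{B-1}y+G_lx)$ compute $y=Gx$; the last layer omits the copy of $x$. All values are nonnegative, so this is a ReLU network with the required parameters.

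Let $k_0$ be the largest nonnegative integer with $C(k_0+n)\log(k_0+n)<(h^2-1)L(B-1)$. If there is none, the claim is trivial. By Lemma 4, fewer than $|\mathcal V|^{h^2-1}\cdot|\mathcal V|$ matrices are $(k_0,0)$-realizable. Choose $G$ among the others. Its exact runs of cost at most $k_0$ form a null set. \qed

\subsection{Remaining proofs}

{\bf Proof of the Corollary.} (a) The upper bound is Theorem 1. For the lower bound, delete synapses of weight zero. The current weights of the $K$-copies then fill a box of positive measure, so Theorem 2(b) applies. It gives $k+n=\Omega(Ln^2B/\log(nLB))$, and the claim follows.

(b) A continuous piecewise linear function $f$ on a cube is a maximum of minima of its affine pieces \cite{Ovchinnikov02}. If these are rational, then for suitable positive integers $Q,Q'$, the function $Qf+Q'$ is nonnegative and is computed by a ReLU network with integer weights. Apply Theorem 1 with an integer mismatch factor at least $K$ and an integer $X_0$, and absorb $Q,Q'$ into the decoder.

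Conversely, since $K>1$, there is a $K$-copy all of whose finite parameters are rational. For each history, the equations in step (ii) of Lemma 4 show that its output is affine in $x$ with rational coefficients. There are countably many histories. Each full-dimensional piece of $f$ therefore agrees with one of these affine functions on a non-null set, and hence has the same coefficients. \qed

{\bf Proof of Proposition 1.} Replace a pair $\N R,\N H$ by a single one-shot neuron with design threshold $5$, reset by $\N Z_\nu$. It receives current synapses directly from operands $v_j$. Their design weights are $\lambda_j/K$, where $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. Their design delays are $1/K$ and their design durations are $9K^2$.

In each frame the onsets $u_j$ lie in $(-1,3]$, and the ratio $\tau$ of threshold to total weight lies in $[5,5K^2]$. The neuron fires at
\[
\sum_j\lambda_ju_j+\tau\in(4,\,3+5K^2],
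\]
since all pulses are active at that time. They end before the next frame. Thus Lemma 2 holds with $\sum_j\lambda_jv_j$ in place of $(a+b)/2$. The proof of Lemma 3 then allows $p$ and $q$ to be arbitrary convex combinations.

Choose $m=\lceil\log(2+\omega)\rceil$. For a unit with weights $w_j$, including its bias, take
\[
p=\frac{1}{3\cdot2^m}\sum_j[w_j]_+v_j,\qquad q=\frac1{2^m}\sum_j[-w_j]_+v_j,
\]
and put the remaining mass of each combination on the constant $0$. One gate gives $2^{-m}[\sum_jw_jv_j]_+$, and $m$ doubling gates complete the unit. \qed

{\bf Proof of Proposition 2.} Steps (i)--(iii) of Lemma 4 apply to a single output. It is enough to find a nonsingular specialization for which each row of $\Lambda^{-1}U$ has at most one nonzero entry.

In case (i), specialize as in step (iv), with $\zeta=1$. Each crossing has exactly one retained synapse $e$, because its neuron fires only once. If $e$ comes from a reference neuron, Eq.~(\ref{eq:cross}) makes $t$ depend on $x$ only through $t_r$. Otherwise $S_e(t)=\{s\}$, and $S_e(r)$ is empty or $\{s\}$. Then $t=s+\mathrm{const}$ or $t=t_r+\mathrm{const}$.

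In case (ii), a background current $I$ adds $I(t-t_r)$ to the left-hand side of Eq.~(\ref{eq:cross}), or $It$ if $r=0$. The coefficient of $t$ is still the positive slope at the crossing, so Eq.~(\ref{eq:id}) still holds. Set all background currents to $1$ and all current weights to $0$. Every crossing then satisfies $t=t_r+\mathrm{const}$ or $t=\mathrm{const}$.

In either case, induction along the spikes shows that each time in the specialized system depends on at most one coordinate of $x$. \qed

{\bf Proof of Proposition 3.} The time windows in Lemma 2 and Eq.~(\ref{eq:windows}) use only the allowed ranges of the delays, so they remain valid. In each frame, the spike of $\N H$ moves by at most $2\sigma$. The contributions to the error in Eq.~(\ref{eq:phi2}) are bounded as follows:
\begin{itemize}
\item $18\sigma$ from the two resets, each displaced by $3\sigma$ and entering with coefficient $3$;
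\item $8\sigma$ from the two onsets caused by $\N H_q$;
\item $4\sigma$ from the two ticks of the first frame;
\item $4\sigma$ from the tick of the second frame, which enters twice;
\item $3\sigma$ from the feedback loop.
\end{itemize}
Their sum is $37\sigma<1$. The perturbed right-hand side of Eq.~(\ref{eq:gap}) therefore lies in $(5,12)$. It still equals $\tau-\varphi_2$, and in the third frame $\N A$ still fires only after $\N F$ and $\N O$ are switched on.

The tick at $-10$ adds at most $2\sigma$, the path from $\N A$ to $\N O$ adds $3\sigma$, and the first output spike moves by at most $2\sigma$. Taking the earlier of the feedback spike and the last tick does not increase the larger of their errors. The total is at most $44\sigma$. \qed

\end{document}
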